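# Tight Bounds for Spectral Sparsification of Balanced Directed Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kapralov, Krauthgamer, Tardos and Yoshida [STOC'21] showed that directed hypergraphs of constant rank have $\epsilon$-spectral sparsifiers with $\widetilde O(n^2/\epsilon^2)$ hyperarcs. The standard obstacle to a subquadratic bound is a cut that is crossed in one direction only. We determine how far their bound can be improved for *balanced* hypergraphs, in which the two directions of every cut agree up to a constant factor.

For every fixed rank $r\ge3$ and $(r/n)^{1/4}\le\epsilon\le1/200$, the optimal size for unweighted balanced hypergraphs is
$$\widetilde\Theta\big((n/\epsilon)^{2-2/(r+2)}\big).$$
Allowing integer weights up to $W\le(n/\epsilon)^2$ multiplies this by $W^{1/(r+2)}$. The lower bound also holds for the bit complexity of any data structure that approximates all energies. Its instances are perfectly balanced for $r\ge4$, and balanced within a factor of two for $r=3$. Their cuts can be sparsified with only $\widetilde O(n/\epsilon^2)$ hyperarcs.

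The matching upper bound is existential. It rests on a new decomposition of a balanced hypergraph into arcs that are short in one of a few vertex orderings, and arcs whose undirected energy is controlled by the directed energy.

## 1 Introduction

A sparsifier replaces a dense network by a reweighted sparse one that behaves almost identically. For undirected graphs and hypergraphs, near-linear size suffices whether one preserves cuts or energies. Directions change this picture, and we study how much of the loss can be recovered when the cuts are symmetric or nearly so.

**Directed hypergraphs.** A *hyperarc* $e$ is a pair of disjoint nonempty vertex sets, its tail $t(e)$ and its head $h(e)$. The *rank* of a directed hypergraph $G=(V,E,\omega)$ is the maximum of $|t(e)|+|h(e)|$, and we write $n=|V|$. Following Soma and Yoshida [SY19], the *energy* of $x\in\mathbb R^V$ is
$$Q_G(x)=\sum_{e\in E}\omega_e\max_{u\in t(e),\,v\in h(e)}(x_u-x_v)_+^2 .$$
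In particular, $Q_G(1_S)$ is the weight of the directed cut leaving $S$.

An *$\epsilon$-spectral sparsifier* is a reweighted subhypergraph $H$ with $Q_H(x)=(1\pm\epsilon)Q_G(x)$ for all $x$. An *$\epsilon$-cut sparsifier* needs this only for the vectors $1_S$. An *$\epsilon$-spectral sketch* is an arbitrary, possibly randomized, encoding from which all energies are recovered within $1\pm\epsilon$, simultaneously with probability at least $2/3$.

Kapralov, Krauthgamer, Tardos and Yoshida [KKTY21, Theorem 1.3] obtained spectral sparsifiers with $\widetilde O(n^2r^3/\epsilon^2)$ hyperarcs for unweighted inputs of rank $r$. Here $\widetilde O$ hides powers of $\log n$. Oko, Sakaue and Tanigawa [OST23] removed the factor $r^3$ and allowed weights. Quadratic size is unavoidable in general, because of the complete bipartite graph directed from one side to the other.

**Balance.** Call $G$ *$\beta$-balanced* if
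$$Q_G(1_S)\le\beta\,Q_G(1_{V\setminus S})\qquad\text{for all }S\subseteq V.$$
This excludes the bipartite example. The $1$-balanced digraphs are exactly the Eulerian ones. Balanced digraphs have cut sparsifiers of size $\widetilde O(\beta n/\epsilon^2)$ [IT18, CCPS21], and Cen et al. [CCPS21] asked whether balance helps for energies too. Yoshida [Yos26] recently showed that near-linear size is impossible. For simple Eulerian digraphs and constant error, the right exponent of $n$ is $3/2$.

For unweighted balanced hypergraphs of any fixed rank $r\ge3$, these results place the exponent between $3/2$ and $2$. We know of no better bounds, and we determine the exponent for every $r$.

### 1.1 Results

Our inputs have weights in $\{1,\dots,W\}$, so $W=1$ is the setting of [KKTY21, Theorem 1.3]. For an integer $1\le W\le(n/\epsilon)^2$, define
$$N=(n/\epsilon)^{2-\frac2{r+2}}\;W^{\frac1{r+2}}.$$

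**Lower bound.** Our first result applies to sparsifiers and to general sketches.

**Theorem 1.1.** *Let $r\ge3$, $(r/n)^{1/4}\le\epsilon\le1/200$ and $1\le W\le(n/\epsilon)^2$. There is a family of $n$-vertex directed hypergraphs of rank at most $r$, with weights in $\{1,\dots,W\}$, such that:*

1. *every member is $1$-balanced if $r\ge4$, and $2$-balanced if $r=3$;*
2. *every $\epsilon$-spectral sparsifier of every member has $\Omega(N/r)$ hyperarcs;*
3. *every $\epsilon$-spectral sketch for the family uses $\Omega(N/r)$ bits.*

*The implied constants are absolute.*

Taking $W=\lfloor(n/\epsilon)^2\rfloor$ or $r=\lceil\log n\rceil$ shows that even perfect balance saves at most logarithmic factors once the weights or the rank are large.

**Corollary 1.2.** *For $\epsilon$ in the range of Theorem 1.1, $1$-balanced hypergraphs can require $\Omega(n^2/\epsilon^2)$ hyperarcs if they are weighted and of rank $4$. They can require $\Omega(n^2/(\epsilon^2\log n))$ hyperarcs if they are unweighted and of rank $\lceil\log n\rceil$.*

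**Matching upper bound.** For fixed rank and balance, Theorem 1.1 is tight in $n$, $\epsilon$ and $W$, up to logarithmic factors.

**Theorem 1.3.** *Fix $r\ge2$ and $\beta\ge1$. Let $1/n\le\epsilon\le1/2$ and $1\le W\le(n/\epsilon)^2$. Every $\beta$-balanced directed hypergraph of rank at most $r$, with weights in $\{1,\dots,W\}$, has an $\epsilon$-spectral sparsifier with*
$$O_{r,\beta}\big(N(\log n)^{\max\{8,\,r-1\}}\big)$$
*hyperarcs. It can be stored using $O_r(\log n)$ bits per hyperarc.*

**Cuts versus energies.** The cuts of the same hypergraphs are much cheaper to preserve. The following extension of [IT18, CCPS21] is a by-product of our sampling step.

**Proposition 1.4.** *For $0<\epsilon\le1/2$, every $\beta$-balanced directed hypergraph of rank at most $r$ with integer weights has an $\epsilon$-cut sparsifier with $O(\beta r^2n\log^3n/\epsilon^2)$ hyperarcs.*

| inputs | cut sparsification | spectral sparsification | reference |
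|---|---|---|---|
| unweighted, rank $r$ | | $\widetilde O(n^2r^3/\epsilon^2)$ | [KKTY21] |
| arbitrary | $\Omega(n^2/\epsilon)$ | $\widetilde O(n^2/\epsilon^2)$ | [OST23] |
| simple Eulerian digraphs, constant $\epsilon$ | $\widetilde O(n)$ | $\widetilde\Theta(n^{3/2})$ | [IT18, Yos26] |
| unweighted, $2$-balanced, rank $3$ | $\widetilde O(n/\epsilon^2)$ | $\widetilde\Theta((n/\epsilon)^{8/5})$ | this paper |
| unweighted, $1$-balanced, fixed rank $r\ge4$ | $\widetilde O(n/\epsilon^2)$ | $\widetilde\Theta((n/\epsilon)^{2-2/(r+2)})$ | this paper |

*Table 1: Sizes of directed sparsifiers. Our lower bounds assume $(r/n)^{1/4}\le\epsilon\le1/200$.*

### 1.2 Related Work

The closest work is that of Yoshida [Yos26]. His hard instances are blow-ups of a directed cycle, tested by vectors that vary the arcs of a single vertex while the remaining energy stays small. Our lower bound uses the same mechanism. The new ingredient is a balance-preserving gadget, which makes one part of the cycle much thinner and lets the other part hold more information.

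Cut balance was introduced by Ene et al. [EMPS16]. Cheng et al. [CLL+24] proved that cut sketches of balanced digraphs need $\Omega(\beta n/\epsilon^2)$ bits. Our factor $\epsilon^{-2}$ comes from the anticoncentration phenomenon behind their bound and that of Andoni et al. [ACK+16]. The near-linear Eulerian sparsifiers of Cohen et al. [CKP+17] concern a linear Laplacian, which is a different notion of approximation.

Our upper bound works in the clique multigraph of [KKTY21]. Recursive splitting along sparse directed cuts is standard; see, e.g., Fox, Keevash and Sudakov [FKS10]. Counting the arcs of an acyclic flow by their lengths in a topological order appears in Karger and Levine [KL98]. The sampling step is a routine variant of the chaining arguments in [BST19, JLS23, Lee23].

### 1.3 Discussion

Several questions remain. We do not determine the optimal size for rank $3$ with $\beta<2$, for $\epsilon$ below the range of Theorem 1.1, or as a function of a growing $\beta$. Also, our decomposition searches for sparse cuts exactly, so Theorem 1.3 makes no claim about running time.

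## 2 Preliminaries

Logarithms are in base two, and we write $Q$ for $Q_G$. From now on, an input hyperarc of weight $j$ is treated as $j$ parallel copies of weight one. Thus $E$ is a multiset with $|E|\le W(2n)^r$.

### 2.1 Clique Multigraphs and Circulations

The *clique multigraph* of $G$ has a separate arc $(u,v)$ for each $e\in E$, $u\in t(e)$ and $v\in h(e)$. We call these the *arcs of $e$*, and denote the multiset of all arcs by $A$. A hyperarc has at most $r^2$ arcs, so
$$Q(x)\le\sum_{(u,v)\in A}(x_u-x_v)_+^2\le r^2Q(x).\tag{1}$$

A *circulation* is a nonnegative weighting of arcs with equal inflow and outflow at every vertex. It is a nonnegative combination of directed cycles, and it crosses every cut equally in both directions.

**Theorem 2.1 (Hoffman [Hof60]).** *Suppose that, for every vertex set of a directed multigraph, the number of entering arcs is at most $b$ times the number of leaving arcs, where $b\ge1$. Then there is a circulation with all values in $[1,b]$.*

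By (1), this applies to the clique multigraph of a $\beta$-balanced hypergraph, with $b=\beta r^2$.

### 2.2 Rectangle Sums

For a real matrix $M$, let $\|M\|_1=\sum_{i,j}|M_{ij}|$ and $M(I,J)=\sum_{i\in I,j\in J}M_{ij}$. We use a form of Littlewood's mixed-norm inequality.

**Lemma 2.2.** *If every column of $M$ has at most $k$ nonzero entries, then $|M(I,J)|\ge\|M\|_1/(6\sqrt k)$ for some $I,J$.*

*Proof.* Give the rows independent random signs $\xi_i$. By the Khintchine and Cauchy–Schwarz inequalities,
$$\mathbb E\sum_j\Big|\sum_i\xi_iM_{ij}\Big|\ge\frac1{\sqrt2}\sum_j\Big(\sum_iM_{ij}^2\Big)^{1/2}\ge\frac{\|M\|_1}{\sqrt{2k}}.$$
So some row and column signs satisfy $\sum_{i,j}\xi_i\zeta_jM_{ij}\ge\|M\|_1/\sqrt{2k}$. These signs divide $M$ into four rectangles, and $4\sqrt2<6$. ∎

## 3 Technical Overview

We take $W=1$ here and ignore constants and logarithms.

### 3.1 Lower Bounds

Consider a long sequence of layers of width $w$, with $\varphi=w^2/\epsilon^2$ hyperarcs from each layer to the next. A vector that increases along the sequence has zero energy. Raising a single vertex exposes its $w/\epsilon^2$ outgoing hyperarcs, and Lemma 2.2 lets us recover most of them from approximate energies.

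Balance forces a return route that also carries $\varphi$ hyperarcs per step, and along it the vector must decrease. Over $L$ steps this costs energy $\varphi/L$, which is harmless when $L\ge w$.

In rank $r$, a layer of $\sigma$ vertices supports $\sigma^r$ distinct hyperarcs. The return route therefore needs width only $\varphi^{1/r}$, and can have length $L=n/\varphi^{1/r}$. Setting $L=w$ gives $nw/\epsilon^2=N$ hyperarcs. To keep the balance perfect, we start from an Eulerian multigraph and replace each arc by two hyperarcs whose asymmetry depends only on the endpoints of that arc.

### 3.2 Decomposition and Sparsification

We cannot simply apply a theorem about graphs to the clique multigraph. Its multiplicities can be as large as $n^{r-2}$, and a return path of multiplicity $n^2$ would already make a complete bipartite graph unsparsifiable. We must use the fact that parallel arcs come from hyperarcs with *different additional vertices*, which are themselves constrained by balance.

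Fix a scale $s$. We start from a circulation on the clique multigraph and repeatedly remove the flow that passes through sparse cuts. The removed flow has value about $s^r$, and it is nearly acyclic, so its arcs tend to be short in a suitable ordering.

For what remains, we show that a chain of cuts, each of weight about $\Delta$, contains total weight only $(n/s)\Delta$. Roughly, a hyperarc meeting the chain is either confined to about $s$ candidate vertices, or has an arc crossing one of $n/s$ selected cuts. By Cauchy–Schwarz, the undirected energy of the remaining arcs is then at most $(n/s)Q(x)$, which makes them easy to sample.

The difficulty is that the arc crossing a selected cut may itself have been removed. We account for such hyperarcs by giving their vertices extra mass in the next round. This causes further removals, and the process need not stabilize. However, within $O(\log n)$ rounds every surviving cut has a round in which it loses at most half its weight. We analyze each cut in that round.

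## 4 Lower Bounds

In this section we prove Theorem 1.1.

### 4.1 Construction

**Gadgets.** A *labelled arc* $(a,B,c)$ is an arc $a\to c$ together with a nonempty vertex set $B$ that avoids $a$ and $c$. We replace it by one of two gadgets, each with a first and a second hyperarc, written as (tail, head):

- the *standard gadget* consists of $(\{a\},B\cup\{c\})$ and $(B\cup\{a\},\{c\})$;
- the *short gadget* consists of $(\{a\},B)$ and $(B,\{c\})$.

**Parameters.** Let $m=n/(16r)$, and choose three powers of two:

- $k$ is the largest with $k\le(100\epsilon)^{-2}$;
- $w$ is the largest with $w\le m$ and $w^{r+2}k\le Wm^r$;
- $\sigma\ge1$ is the smallest with $W\sigma^r\ge\varphi$, where $\varphi=w^2k/2$.

The assumptions on $\epsilon$ give $4\le k\le\sqrt m$. Hence $k^{r+3}\le m^r$, and so $w\ge k$. It follows that $w^r\ge\varphi$, and so $\sigma\le w$. Since $(\varphi/W)^{1/r}\le m/w$ and $m/w\ge1$, we also have $\sigma\le2m/w$. Finally, put $g=\lfloor n/(8w)\rfloor\ge1$ and $L=2w$.

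**The main part.** Take layers $X_0,\dots,X_g$ of $w$ vertices each, with a fixed bijection $u\mapsto u'$ from each layer to the next. For each level $i\in\{1,\dots,g\}$, take a $k$-regular bipartite graph $\Gamma_i$ on $w+w$ fresh vertices. Group its $wk$ edges into $wk/2$ pairs.

For every $u\in X_{i-1}$ and every such pair, one *input bit* selects an edge $B$ of the pair, and we add the labelled arc $(u,B,u')$. The members of our family correspond to the choices of these bits. Their number is
$$N'=g\varphi=\Omega(nwk)=\Omega\Big(\frac1r\min\Big\{n^2k,\ (n^2k)^{\frac{r+1}{r+2}}W^{\frac1{r+2}}\Big\}\Big)=\Omega(N/r).\tag{2}$$

**The return route.** Put $Y_0=X_g$ and $Y_L=X_0$, and take fresh layers $Y_1,\dots,Y_{L-1}$ of $\sigma$ vertices each. For $j\in\{1,\dots,L\}$, join every vertex of $Y_{j-1}$ to every vertex of $Y_j$ by $\varphi/(|Y_{j-1}||Y_j|)$ parallel arcs. This number is a positive integer, and it is at most $W\sigma^{r-2}$.

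For each $j$, take $r-2$ fresh groups of $\sigma$ vertices. Label the arcs of step $j$ by transversals of these groups, using each transversal at most $W$ times for each pair of endpoints.

**The hypergraph.** Replace every labelled arc by its standard gadget, except that for $r=3$ we use short gadgets in the main part. The rank is then at most $r$. Every hyperarc determines the triple $(a,B,c)$ it came from, so it occurs at most $W$ times.

The main part uses $(3g+1)w\le n/2$ vertices. The return route uses at most $Lr\sigma\le4rm=n/4$ more. We add isolated vertices to reach $n$.

### 4.2 Correctness

Let $H$ be any nonnegative weighting of the hyperarcs that occur in the family. For $u\in X_{i-1}$, define a $w\times w$ matrix $M_H^u$ indexed by the two sides of $\Gamma_i$. Its entry at an edge $B$ is the weight in $H$ of the first hyperarc of $(u,B,u')$. All other entries are zero.

We need two claims.

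**Claim 4.1.** *Every member of the family is $1$-balanced if $r\ge4$, and $2$-balanced if $r=3$.*

**Claim 4.2.** *For every $u\in X_0\cup\dots\cup X_{g-1}$, row set $I$ and column set $J$, there are vectors $x,x'$ such that*
$$Q_H(x')-Q_H(x)=M^u_H(I,J)$$
*for every $H$, and $Q_G(x),Q_G(x')\le wk$ for every member $G$.*

*Proof of Theorem 1.1.* Part 1 is Claim 4.1.

For part 2, let $H$ be an $\epsilon$-spectral sparsifier of a member $G$. By Claim 4.2, every rectangle sum of $M^u_G-M^u_H$ has absolute value at most $2\epsilon wk$. Lemma 2.2 gives
$$\|M^u_G-M^u_H\|_1\le12\epsilon\sqrt k\cdot wk\le wk/8.$$
The matrix $M^u_G$ has $wk/2$ entries equal to one, so $H$ keeps at least three quarters of the corresponding hyperarcs. Summing over $u$, it has at least $3N'/4$ hyperarcs, and (2) applies.

For part 3, fix the randomness of the sketch so that it succeeds on at least two thirds of the members. Suppose it succeeds on $G$ and $G'$ and gives them the same encoding. Their energies then differ by at most $2\epsilon wk$ on each vector from Claim 4.2. As above,
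$$\|M^u_G-M^u_{G'}\|_1\le24\epsilon\sqrt k\cdot wk\le wk/4\qquad\text{for every }u.$$
Each of the $wk/2$ input bits of $u$ contributes $2$ to this norm if $G$ and $G'$ disagree on it. So the two bit strings differ in at most $N'/4$ positions.

A Hamming ball of radius $N'/4$ contains at most $2^{0.82N'}$ strings. The sketch therefore uses at least $0.18N'-1=\Omega(N/r)$ bits. ∎

### 4.3 Proofs of Claims 4.1 and 4.2

*Proof of Claim 4.1.* The labelled arcs form an Eulerian multigraph, since a vertex in a layer of size $q$ has in-degree and out-degree $\varphi/q$. Fix $S$ and consider the gadget of $(a,B,c)$.

Suppose $a$ and $c$ are on the same side of the cut. If $B$ meets the other side, the gadget contributes $1$ to each of $Q(1_S)$ and $Q(1_{V\setminus S})$. Otherwise it contributes $0$ to each.

Suppose $a\in S$ and $c\notin S$. The gadget contributes $0$ to $Q(1_{V\setminus S})$. Its contribution to $Q(1_S)$ is exactly $2$ if it is standard, and $1$ or $2$ if it is short. The remaining case is symmetric.

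Equally many labelled arcs leave and enter $S$, and the claim follows. ∎

*Proof of Claim 4.2.* Let $u\in X_{i-1}$. Define $x\in[0,1]^V$ as follows.

- It is $0$ on $X_0,\dots,X_{i-1}$ and on the label vertices of levels below $i$, except that $x_u=1$.
- It is $1$ on $X_i,\dots,X_g$ and on the label vertices of levels above $i$.
- On the vertices of $\Gamma_i$, it is the indicator of $I\cup J$.
- It is $1-j/L$ on $Y_j$ for $0<j<L$, and on the label vertices of step $j$ for $1\le j\le L$.

Define $x'$ in the same way with $I=J=\emptyset$. Isolated vertices get value $0$.

Hyperarcs at levels below $i$ have their whole tail at $0$, and those at levels above $i$ have their whole head at $1$. At level $i$, every second hyperarc has its head at $1$, and every first hyperarc has its tail at $0$ unless that tail is $\{u\}$.

Thus the only hyperarcs of the main part that can have positive energy are the first hyperarcs of the arcs $(u,B,u')$. Under $x'$ each has energy $1$. Under $x$ it has energy $0$ if $B\subseteq I\cup J$, and energy $1$ otherwise. The two vectors agree on the return route, which proves the identity.

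In a member $G$, the main part contributes at most $wk/2$. Each of the $2\varphi L$ hyperarcs of the return route has energy at most $1/L^2$. This remains true when $u\in X_0$, because $u$ then occurs only in heads of these hyperarcs. The total is at most $wk/2+2\varphi/L=wk$. ∎

## 5 Decomposition of Balanced Hypergraphs

In this section, implied constants depend on $r$ and $\beta$. An *ordering* is a bijection $V\to\{1,\dots,n\}$. Given orderings $\pi_1,\pi_2,\dots$, write
$$d_i(u,v)=\min_{j\le i}|\pi_j(u)-\pi_j(v)|,\qquad d_0=\infty.$$

**Lemma 5.1 (Decomposition).** *Let $G$ be $\beta$-balanced, of rank at most $r$, and with weights in $\{1,\dots,W\}$, where $W\le n^4$. For every real $1\le s\le n$, there are $K=O(\log n)$ orderings and a collection of arcs $A^*\subseteq A$ such that*

1. $\displaystyle\sum_{(u,v)\in A\setminus A^*}d_K(u,v)=O(Wns^r\log^{r-1}n)$;
2. $\displaystyle\sum_{(u,v)\in A^*}(x_u-x_v)^2\le O\Big(\frac ns\log^5n\Big)\cdot Q(x)$ *for all $x\in\mathbb R^V$.*

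### 5.1 Construction

Assume $E\neq\emptyset$. By Theorem 2.1, there is a circulation $c^0:A\to[1,\beta r^2]$. Let $c^0(A)$ be its total weight, and set
$$K=\lceil\log c^0(A)\rceil+2,\qquad D=W(10Ks)^{r-1},\qquad\Lambda=8rK\cdot\frac ns\log n.$$

We construct circulations $c^0\ge c^1\ge\dots\ge c^K$ and successively finer partitions $\mathcal P_0=\{V\},\mathcal P_1,\dots,\mathcal P_K$. Every arc in the support of $c^i$ will lie inside a part of $\mathcal P_i$. An arc $a$ is *$i$-heavy* if $c^i_a\ge1/2$, and *$i$-light* otherwise. Round $i=1,\dots,K$ has three steps.

**Step 1: assign masses.** Mark every hyperarc that has an $(i-1)$-light arc $(u,v)$ with $d_{i-1}(u,v)>s$. Marks are recomputed in each round. Let $\mu_i(v)$ be $D$ plus the number of marked hyperarcs containing $v$, and let $\mu_i(S)=\sum_{v\in S}\mu_i(v)$.

**Step 2: split along sparse cuts.** List the parts of $\mathcal P_{i-1}$ in any order. Suppose a part $C$ has a subset $S$ with $0<|S|\le|C|/2$ such that the $c^{i-1}$-weight between $S$ and $C\setminus S$, in one of the two directions, is less than $\mu_i(S)/\Lambda$. Replace $C$ by these two sets, ordered so that this direction points backward in the list.

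Repeat while possible, and let $\mathcal P_i$ be the result. Then
$$\mu_i(S)\le\Lambda\cdot c^{i-1}(S\to C\setminus S)\qquad\text{for }C\in\mathcal P_i,\ S\subseteq C,\ |S|\le|C|/2.\tag{3}$$

Call an arc *backward* if it goes from a later part to an earlier one. Let $\varphi_i$ be the $c^{i-1}$-weight of the backward arcs. Each split can be paid for by charging $\mu_i(v)/\Lambda$ to every $v\in S$. A vertex is charged only when its part shrinks by at least half, so
$$\varphi_i\le\mu_i(V)\log n/\Lambda.\tag{4}$$

**Step 3: remove the backward flow.** Consider the circulations $\rho\le c^{i-1}$ that agree with $c^{i-1}$ on all backward arcs. They form a compact set containing $c^{i-1}$. Choose one of minimum total weight, and put $c^i=c^{i-1}-\rho$.

The circulation $c^i$ uses no backward arc. Each of its cycles therefore stays inside a part of $\mathcal P_i$, as required.

By minimality, the non-backward arcs in the support of $\rho$ form an acyclic graph. Let $\pi_i$ be a topological ordering of it. Since $\rho$ is a circulation, $\sum_{a=(u,v)}\rho_a(\pi_i(v)-\pi_i(u))=0$. Only backward arcs give negative terms, and hence
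$$\sum_{a=(u,v)}(c^{i-1}_a-c^i_a)\,|\pi_i(u)-\pi_i(v)|\le2n\varphi_i.\tag{5}$$

After the last round, let $A^*$ consist of the $K$-heavy arcs.

### 5.2 Correctness

Our first claim says that the extra masses do not cause too much flow to be removed.

**Claim 5.2.** $\sum_{(u,v)\in A\setminus A^*}d_K(u,v)\le4nsD$.

Now fix $x\in\mathbb R^V$. For an arc $a=(u,v)$, let $I_a=[\min(x_u,x_v),\max(x_u,x_v))$. The arc *crosses* a threshold $\theta$ if $\theta\in I_a$, and it is *descending* if $x_u>x_v$. For sets of reals, $|\cdot|$ denotes length.

For $C\in\mathcal P_i$, let $\gamma_i(C,\theta)$ be the $c^i$-weight of the arcs inside $C$ that cross $\theta$. Exactly half of this weight is on descending arcs, because $c^i$ restricted to $C$ is a circulation.

For $i\ge1$, let $C^+$ be the part of $\mathcal P_{i-1}$ containing $C$. For each of the $K$ values $\Delta\in\{2^{-1},2^0,\dots,2^{K-2}\}$, define
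$$T(i,C,\Delta)=\{\theta:\ \Delta\le\gamma_i(C,\theta)<2\Delta\ \text{ and }\ \gamma_{i-1}(C^+,\theta)\le4\Delta\}.$$
This is a finite union of bounded intervals. For fixed $i$ and $C$, these sets are disjoint.

The next claim is the core of the proof.

**Claim 5.3.** *The arcs inside $C$ that cross at least one threshold of $T(i,C,\Delta)$ have total $c^i$-weight $O(\Lambda\Delta)$.*

We first deduce the lemma, and prove the claims afterwards.

*Proof of Lemma 5.1.* Part 1 is Claim 5.2.

For part 2, put $y_a^{i,\Delta}=|I_a\cap T(i,C,\Delta)|$ if $a$ lies inside $C\in\mathcal P_i$. Put $y_a^{i,\Delta}=0$ if $a$ lies inside no part of $\mathcal P_i$.

Fix $i,C,\Delta$, write $y_a=y_a^{i,\Delta}$ and $R=|T(i,C,\Delta)|$, and sum over the arcs inside $C$. Integrating $\gamma_i(C,\cdot)$ gives $\Delta R\le\sum c^i_ay_a\le2\Delta R$, and half of this sum comes from descending arcs. As $y_a\le R$,
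$$\sum_a c^i_ay_a^2\le2\Delta R^2.$$
On the other hand, Cauchy–Schwarz and Claim 5.3 give
$$\sum_{a\text{ descending}}c^i_ay_a^2\ge\frac{(\Delta R/2)^2}{O(\Lambda\Delta)}.$$
Comparing the two bounds and summing over $C\in\mathcal P_i$,
$$\sum_{a\in A}c^i_a(y_a^{i,\Delta})^2\le O(\Lambda)\sum_{a\text{ descending}}c^i_a(y_a^{i,\Delta})^2.\tag{6}$$

Now let $a\in A^*$ and $\theta\in I_a$. For every $i$, the arc $a$ is $i$-heavy, and so it lies inside some $C_i\in\mathcal P_i$. We have
$$2^{K-2}\ge\gamma_0(C_0,\theta)\ge\gamma_1(C_1,\theta)\ge\dots\ge\gamma_K(C_K,\theta)\ge1/2.$$
Hence $\gamma_{i-1}(C_{i-1},\theta)\le2\gamma_i(C_i,\theta)$ for some $i$. Then $\theta\in T(i,C_i,\Delta)$ for some $\Delta$. This shows that $|I_a|\le\sum_{i,\Delta}y_a^{i,\Delta}$, a sum with $K^2$ terms. Therefore
$$\begin{aligned}
\sum_{a\in A^*}|I_a|^2&\le2K^2\sum_{i,\Delta}\sum_{a\in A}c^i_a(y_a^{i,\Delta})^2&&\text{as }c_a^i\ge\tfrac12\text{ on }A^*\\
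&\le O(K^2\Lambda)\sum_i\sum_{a\text{ descending}}\sum_\Delta(y_a^{i,\Delta})^2&&\text{by (6) and }c^i_a\le\beta r^2\\
&\le O(K^3\Lambda)\sum_{a\text{ descending}}|I_a|^2&&\text{as }\textstyle\sum_\Delta y_a^{i,\Delta}\le|I_a|\\
&\le O(K^3\Lambda)\,Q(x)&&\text{by (1).}
\end{aligned}$$
Finally, $K^3\Lambda=O((n/s)\log^5n)$. ∎

### 5.3 Proofs of Claims 5.2 and 5.3

*Proof of Claim 5.2.* Let $\Phi=\varphi_1+\dots+\varphi_K$. An $i$-light arc has lost more than $1/2$ units of weight in the first $i$ rounds. Summing (5) over these rounds gives
$$\sum_{(u,v)\ i\text{-light}}d_i(u,v)\le4n\Phi.\tag{7}$$
So at most $4n\Phi/s$ hyperarcs are marked in any round, and $\mu_i(V)\le nD+4rn\Phi/s$. By (4) and the choice of $\Lambda$,
$$\varphi_i\le\frac{sD}{8rK}+\frac{\Phi}{2K}.$$
Summing over $i$ yields $\Phi\le sD$. Now apply (7) with $i=K$. ∎

*Proof of Claim 5.3.* Write $T=T(i,C,\Delta)$. Call an arc *relevant* if it lies inside $C$ and crosses a threshold of $T$.

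*A set of small mass.* For $\theta\in T$, let $S_\theta$ be the smaller of $\{v\in C:x_v>\theta\}$ and $\{v\in C:x_v\le\theta\}$, breaking ties arbitrarily. By (3),
$$\mu_i(S_\theta)\le\Lambda\gamma_{i-1}(C^+,\theta)\le4\Lambda\Delta.$$
The sets of each of the two kinds are nested. Hence $S=\bigcup_{\theta\in T}S_\theta$ satisfies $\mu_i(S)\le8\Lambda\Delta$. Every relevant arc has an endpoint in $S$.

*Windows.* The thresholds of $T$ divide all of $V$ into nonempty classes, ordered by $x$. Starting from these classes, repeatedly merge two adjacent groups whose union has at most $s$ vertices. Call the final groups *windows*. Every window is a single class or has at most $s$ vertices.

Two adjacent windows together have more than $s$ vertices, so there are at most $2n/s+1$ windows. Choose a threshold of $T$ between each two adjacent windows, and call these thresholds *selected*. There are at most $2n/s$ of them.

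The relevant arcs that cross a selected threshold have $c^i$-weight at most $4\Delta n/s$. Any other relevant arc joins two classes of the same window $Z$, so that $Z$ has at most $s$ vertices. Call such an arc *local*.

*Counting hyperarcs.* We divide the hyperarcs that have a local arc into three types.

1. The hyperarc has an $(i-1)$-heavy arc inside $C^+$ that crosses a selected threshold. Since $\gamma_{i-1}(C^+,\theta)\le4\Delta$ on $T$, there are at most $8\Delta\cdot2n/s$ such hyperarcs.

2. The hyperarc is marked in round $i$. It contains a vertex of $S$, so there are at most $\mu_i(S)$ such hyperarcs.

3. Neither of the above holds.

Let $e$ be of the third type, with a local arc $(u,v)$ in the window $Z$. Any further vertex $z$ of $e$ is joined to $u$ or $v$ by an arc of $e$, namely $(z,v)$ or $(u,z)$.

If that arc is $(i-1)$-heavy, it lies inside a part of $\mathcal P_{i-1}$, which must be $C^+$. It crosses no selected threshold, so $z\in Z$. If that arc is $(i-1)$-light, then $z$ is within $d_{i-1}$-distance $s$ of $u$ or $v$, because $e$ is unmarked. Thus, given $(u,v)$, all vertices of $e$ lie in a fixed set of size at most $s+4Ks\le5Ks$.

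To specify $e$, first choose an endpoint of $(u,v)$ in $S$. There are at most $2s$ choices for the other endpoint and the direction. Then list $r-2$ further vertices together with their sides, repeating $u$ if $e$ has fewer than $r$ vertices. This leaves at most $(10Ks)^{r-2}$ choices, and each hyperarc has at most $W$ copies. So the third type contains at most $D$ hyperarcs per vertex of $S$, and at most $\mu_i(S)$ in total.

The arcs of one hyperarc have total $c^i$-weight at most $\beta r^4$. The relevant arcs therefore have weight at most
$$4\Delta n/s+\beta r^4\big(16\Delta n/s+16\Lambda\Delta\big)=O(\Lambda\Delta).\qquad∎$$

## 6 Spectral Sparsification of Balanced Hypergraphs

We now combine the decomposition with importance sampling.

### 6.1 Sampling

**Lemma 6.1.** *Let $F\subseteq E$ and $A^*\subseteq A$, and let $P$ be a set of ordered pairs of vertices. Suppose every arc of every $e\in F$ belongs to $A^*$ or has its pair of endpoints in $P$. Put $U(x)=\sum_{(u,v)\in A^*}(x_u-x_v)^2$.*

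*For every $\kappa\ge1$ and $0<\delta\le1$, one can replace $F$ by a reweighted subset of size*
$$O\big((r^2|P|+\kappa n)\log^3n/\delta^2\big)$$
*so that the energy of every $x$ changes by at most $\delta(2Q(x)+U(x)/\kappa)$. The implied constant is absolute.*

*Proof.* Let $\mathcal L$ be the Laplacian matrix with $x^\top\mathcal Lx=U(x)$. For $p\in P$, let $m_p$ be the number of arcs of $A$ with pair $p$. Discard the pairs with $m_p=0$. Define
$$z(x)=\Big(\kappa^{-1/2}\mathcal L^{1/2}x,\ \ \big(\tfrac{\sqrt{m_p}}{r}(x_u-x_v)_+\big)_{p=(u,v)\in P}\Big).$$
By (1), $\|z(x)\|^2\le U(x)/\kappa+Q(x)$.

For $p\in P$, let $b_p$ be $r/\sqrt{m_p}$ times the unit vector of coordinate $p$. For a pair $p=(u,v)\notin P$ that carries an arc of $A^*$, let
$$b_p=\big(\sqrt\kappa\,(\mathcal L^{+})^{1/2}(1_u-1_v),\ 0\big),$$
where $\mathcal L^+$ is the pseudoinverse. In this second case $1_u-1_v$ lies in the range of $\mathcal L$. So in both cases $\langle b_p,z(x)\rangle_+=(x_u-x_v)_+$.

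The energy of $e\in F$ is therefore the maximum of $\langle b_p,z(x)\rangle_+^2$ over the pairs $p$ of $e$. Moreover,
$$\sum_{e\in F}\max_{p\text{ of }e}\|b_p\|^2\le\sum_{p\in P}m_p\cdot\frac{r^2}{m_p}+\kappa\operatorname{tr}(\mathcal L^+\mathcal L)\le r^2|P|+\kappa n.$$
Now apply Lemma A.1. ∎

*Proof of Proposition 1.4.* Take $F=E$, $A^*=A$, $P=\emptyset$, $\kappa=(1+\beta)r^2$ and $\delta=\epsilon/3$. By (1) and balance, $U(1_S)\le\kappa Q(1_S)$ for every $S$. ∎

### 6.2 Proof of Theorem 1.3

Set
$$s=\Big(\frac{n^2}{\epsilon^2W}\Big)^{1/(r+2)},\qquad\text{so that}\qquad Ws^{r+1}=\frac{n^2}{s\epsilon^2}=N.$$
The assumptions give $1\le s\le n$ and $W\le n^4$, so Lemma 5.1 applies. Let $P$ consist of the ordered pairs of distinct vertices with $d_K(u,v)\le n/s$. Then $|P|\le2Kn^2/s$.

Keep unchanged every hyperarc that has an arc outside $A^*$ whose pair is not in $P$. By part 1 of Lemma 5.1, their number is at most
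$$\frac{O(Wns^r\log^{r-1}n)}{n/s}=O(N\log^{r-1}n).$$

Let $F$ consist of the remaining hyperarcs. Apply Lemma 6.1 with $\delta=\epsilon/6$, and with $\kappa=O((n/s)\log^5n)$ from part 2 of Lemma 5.1. Every energy changes by at most $(\epsilon/2)Q(x)$. The number of hyperarcs retained from $F$ is
$$O\Big(\frac{n^2}{s\epsilon^2}\log^8n\Big)=O(N\log^8n).$$

Finally, merge parallel copies and round each weight down to a multiple of $\epsilon/2$. Every hyperarc has weight at least one in $G$, so this changes each energy by at most a further $(\epsilon/2)Q(x)$. Evaluating at $1_{t(e)}$ shows that the weight of each $e$ is at most $2|E|$. Hence a hyperarc and its weight take $O_r(\log n)$ bits. ∎

## References

- [ACK+16] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, Q. Zhang. On sketching quadratic forms. ITCS 2016.
- [BST19] N. Bansal, O. Svensson, L. Trevisan. New notions and constructions of sparsification for graphs and hypergraphs. FOCS 2019.
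- [CCPS21] R. Cen, Y. Cheng, D. Panigrahi, K. Sun. Sparsification of directed graphs via cut balance. ICALP 2021. arXiv:2006.01975.
- [CKP+17] M. Cohen, J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford, A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. STOC 2017.
- [CLL+24] Y. Cheng, M. Li, H. Lin, Z.-Y. Tai, D. Woodruff, J. Zhang. Tight lower bounds for directed cut sparsification and distributed min-cut. arXiv:2406.13231.
- [EMPS16] A. Ene, G. Miller, J. Pachocki, A. Sidford. Routing under balance. STOC 2016.
- [FKS10] J. Fox, P. Keevash, B. Sudakov. Directed graphs without short cycles. Combin. Probab. Comput., 2010.
- [Hof60] A. Hoffman. Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. Proc. Sympos. Appl. Math. 10, 1960.
- [IT18] M. Ikeda, S. Tanigawa. Cut sparsifiers for balanced digraphs. WAOA 2018.
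- [JLS23] A. Jambulapati, Y. P. Liu, A. Sidford. Chaining, group leverage score overestimates, and fast spectral hypergraph sparsification. STOC 2023.
- [KKTY21] M. Kapralov, R. Krauthgamer, J. Tardos, Y. Yoshida. Towards tight bounds for spectral sparsification of hypergraphs. STOC 2021. arXiv:2011.06530.
- [KL98] D. Karger, M. Levine. Finding maximum flows in undirected graphs seems easier than bipartite matching. STOC 1998.
- [Lee23] J. R. Lee. Spectral hypergraph sparsification via chaining. STOC 2023.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [OST23] K. Oko, S. Sakaue, S. Tanigawa. Nearly tight spectral sparsification of directed hypergraphs. ICALP 2023. arXiv:2204.02537.
- [SY19] T. Soma, Y. Yoshida. Spectral sparsification of hypergraphs. SODA 2019.
- [Yos26] Y. Yoshida. Beyond cut balance: spectral sparsification of the nonlinear directed Laplacian. arXiv:2609.08177, 2026.

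## A Technical Lemmas

We use symmetrization and the following two standard facts; see [LT91].

- **Dudley's inequality.** Let $\mathcal S\subseteq\mathbb R^M$ contain $0$, let $\mathcal N(\mathcal S,\eta)$ be its Euclidean covering number at radius $\eta$, and let $\xi$ be a vector of independent random signs. Then
$$\mathbb E\sup_{y\in\mathcal S}|\langle\xi,y\rangle|=O\Big(\int_0^\infty\sqrt{\log\mathcal N(\mathcal S,\eta)}\,d\eta\Big).$$
- **The dual Sudakov inequality.** For a seminorm $\|\cdot\|_*$ on $\mathbb R^d$, the Euclidean unit ball can be covered by $\exp(O((\mathbb E\|\mathbf g\|_*)^2/\eta^2))$ balls of $\|\cdot\|_*$-radius $\eta$. Here $\mathbf g$ is a standard Gaussian vector.

**Lemma A.1.** *Consider at most $n^2$ vectors $b_p\in\mathbb R^d$, where $d\le2n^2$. Let each $e$ in a finite set $F$ have a nonempty set $P_e$ of indices, and put*
$$f_e(z)=\max_{p\in P_e}\langle b_p,z\rangle_+,\qquad f=\sum_ef_e^2,\qquad\tau_e=\max_{p\in P_e}\|b_p\|^2,\qquad\tau=\sum_e\tau_e.$$
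*For $0<\delta\le1$, there are weights $\omega_e\ge0$, of which $O(1+\tau\log^3n/\delta^2)$ are nonzero, such that*
$$\Big|\sum_e\omega_ef_e(z)^2-f(z)\Big|\le\delta\big(f(z)+\|z\|^2\big)\qquad\text{for all }z.$$

*Proof.* Discard zero vectors and all $e$ with $\tau_e=0$. Draw $e_1,\dots,e_M$ independently with probabilities $\tau_e/\tau$, and put $g_j=\sqrt{\tau/(M\tau_{e_j})}\,f_{e_j}$. Then $\mathbb E\sum_jg_j^2=f$. Define
$$\mathcal K=\{z:f(z)+\|z\|^2\le1\},\qquad\alpha=\mathbb E\sup_{\mathcal K}\Big|\sum_jg_j^2-f\Big|,\qquad Y=\sup_{\mathcal K}\sum_jg_j^2.$$
Note that $\mathbb EY\le1+\alpha$. By homogeneity, it suffices to show $\alpha\le\delta$.

Let $\|z\|_*=\max_p|\langle b_p,z\rangle|/\|b_p\|$, which is at most $\|z\|$. We have $|g_j(z)-g_j(z')|\le\sqrt{\tau/M}\,\|z-z'\|_*$. Hence, for $z,z'\in\mathcal K$,
$$\Big(\sum_j\big(g_j(z)^2-g_j(z')^2\big)^2\Big)^{1/2}\le2\sqrt{\tau Y/M}\;\|z-z'\|_*.$$

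Let $\mathcal N_*(\eta)$ be the covering number of the Euclidean unit ball in $\|\cdot\|_*$. Symmetrization and Dudley's inequality give
$$\alpha\le2\,\mathbb E\sup_{\mathcal K}\Big|\sum_j\xi_jg_j^2\Big|\le O\big(\sqrt{\tau/M}\big)\cdot\mathbb E\sqrt Y\cdot\int_0^1\sqrt{\log\mathcal N_*(\eta)}\,d\eta.$$

For $\eta\le1/d$, use the volume bound $\log\mathcal N_*(\eta)\le d\log(3/\eta)$. For larger $\eta$, use the dual Sudakov inequality with $\mathbb E\|\mathbf g\|_*=O(\sqrt{\log n})$. The integral is then $O(\log^{3/2}n)$, so
$$\alpha\le O\Big(\sqrt{\tau\log^3n/M}\Big)\sqrt{1+\alpha}.$$
A suitable $M=O(1+\tau\log^3n/\delta^2)$ gives $\alpha\le\delta$. ∎
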